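\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Escape Times from Saddle Points\\ for Perturbed First-order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a first-order method takes to escape strict saddle points when Gaussian noise of size $\sigma$ is added to each step. For $C^m$ objectives on $\R^d$, $d\ge4$, the escape time is $O(\log^{p_*}(1/\sigma))$, where
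\[
p_*=1+\min\Big\{1,\frac{d-3}{m}\Big\}.
\]
This holds for every smooth descent method, with no assumption on the structure of the saddle set. The exponent is optimal for gradient descent, proximal point and (block) coordinate descent, even on strict saddle functions with a single local minimizer. We also settle the high-dimensional regime. There, perturbed gradient descent reaches an $\epsilon$-second-order stationary point in $\Theta(\epsilon^{-2}\log^2 d)$ iterations in the worst case, where the known upper bound was $O(\epsilon^{-2}\log^4 d)$.
\end{abstract}

\section{Introduction}

Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht \cite{lee} proved that randomly initialized first-order methods converge to a strict saddle with probability zero. Their theorem gives no rate, and escape can be exponentially slow \cite{du}. They asked what the hard instances look like, and whether every first-order method becomes fast once it is suitably randomized.

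We study the simplest randomization, which adds Gaussian noise of size $\sigma$ after each step. Near a single strict saddle the noise is amplified geometrically, so escape takes about $\log(1/\sigma)$ steps. An objective can, however, have a continuum of saddles, along which the direction of negative curvature keeps changing. Our main result is that the worst-case escape time is then a different power of $\log(1/\sigma)$. The power is $p_*=1+\min\{1,(d-3)/m\}$, where $d$ is the dimension and $m$ is the number of continuous derivatives of the objective.

The upper bound (Theorem~\ref{thm:upper}) holds for every $C^1$ iteration with a sufficient decrease property. The lower bound (Theorem~\ref{thm:lower}) holds for gradient descent, proximal point, coordinate descent and block coordinate descent, all on the same objective. So the exponent is a property of the function class and is shared by these methods. It depends on derivatives of all orders, although the algorithms see only gradients. The reason is Sard's theorem: a smooth function has few almost critical values, and a slow trajectory uses them up.

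When the dimension is large the exponent equals $2$. For gradient descent we prove this with constants that do not depend on the objective. This gives the worst-case complexity of perturbed gradient descent in high dimension up to an absolute constant (Theorems~\ref{thm:pgd} and~\ref{thm:pgdlower}).

\subsection{Related work}

Non-convergence to unstable points was proved for stochastic approximation by Pemantle \cite{pemantle}, and for deterministic first-order methods in \cite{lee}. Recent extensions cover general step-size schedules \cite{musat} and degenerate noise \cite{qiu}. Sets of saddles are treated in \cite{mertikopoulos,raimond}, under assumptions that give an unstable subspace varying continuously along the set. These results are qualitative.

Quantitative results come from two directions. In the theory of randomly perturbed dynamical systems, Kifer \cite{kifer} showed that the exit time from a hyperbolic saddle is of order $\log(1/\sigma)$. The same order holds for finite networks of hyperbolic saddles \cite{bakhtin,yang}. We show that this law fails for general sets of strict saddles, and we find the exponent that replaces it.

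In optimization, Ge et al.\ \cite{ge} gave a polynomial bound for noisy gradient descent. Jin et al.\ \cite{jin17,jin21} reduced the dependence on the dimension to $\log^4 d$, which is the best bound we know of for this algorithm. Smaller powers of the logarithm are known for algorithms that call a separate routine to find negative curvature \cite{neon,zhang}. Our lower bounds do not apply to those algorithms.

Our proofs borrow several ideas. Comparing two runs that differ in one perturbation comes from \cite{jin17,jin21}. Lemma~\ref{lem:unstable} is an abstract form of the argument for coordinate descent in \cite{lee}. The monotonicity in Lemma~\ref{lem:length} is a discrete version of logarithmic convexity \cite{agmon}. The bound on almost critical values is due to Yomdin \cite{yomdin,yomdincomte}, and related semialgebraic estimates were applied to gradient trajectories of polynomials in \cite{dacunto}. Our hard instances combine spiralling gradient trajectories \cite{palis,absil}, Whitney's function that is not constant on an arc of critical points \cite{whitney35}, and the delayed loss of stability in slow--fast systems \cite{berglund}.

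\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:intuition} explains the exponent informally. Section~\ref{sec:upper} proves the general upper bound, and Section~\ref{sec:hard} builds the hard instances. Section~\ref{sec:algs} applies both to specific algorithms and proves the high-dimensional results. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Every objective $f:\R^d\to\R$ in this paper satisfies the following assumption.

\begin{assumption}[Lipschitz Gradient]\label{ass:lip}
$f\in C^2$ and $\norm{\nabla^2f(x)}\le L$ for all $x$.
\end{assumption}

\begin{definition}[Strict Saddle]
A critical point $x$ of $f$ is a strict saddle if $\lambda_{\min}(\nabla^2f(x))<0$. Otherwise it is a second-order stationary point.
\end{definition}

\begin{definition}[Descent Method]\label{def:descent}
A descent method for $f$ is a $C^1$ map $g:\R^d\to\R^d$ such that, for some $c_g,C_g>0$ and all $x$,
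\[
f(g(x))\le f(x)-c_g\norm{\nabla f(x)}^2,\qquad \norm{g(x)-x}\le C_g\norm{\nabla f(x)}.
\]
\end{definition}

The perturbed method is the Markov chain
\begin{equation}\label{eq:chain}
x_{k+1}=g(x_k)+\sigma\xi_k,
\end{equation}
where the $\xi_k\sim N(0,\Id)$ are independent of each other and of $x_0$.

\begin{definition}[Escape Time]
A saddle region is a compact set $K$ that contains no second-order stationary point. Its escape time is $T_K=\min\{k:x_k\notin K\}$.
\end{definition}

We write $\ell=\log(1/\sigma)$, except in Section~\ref{sec:highdim}, where $\sigma$ is first normalized. For integers $d\ge4$ and $m\ge2$ we set $p_*=1+\min\{1,(d-3)/m\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\sigma$. We will often use the fact that, in fixed dimension, the event
\begin{equation}\label{eq:small}
\mathcal E=\{\norm{\sigma\xi_k}\le\sqrt\sigma\ \text{ for all }k\le\ell^3\}
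\end{equation}
has probability tending to one as $\sigma\to0$.

\section{Intuition}\label{sec:intuition}

Consider gradient descent on
\[
f(\theta,y_1,y_2)=-v\theta+\tfrac12\lambda_1(\theta)y_1^2+\tfrac12\lambda_2(\theta)y_2^2,
\]
where $v>0$ is small. Take $\lambda_1,\lambda_2$ periodic with positive averages, such that at every $\theta$ one of them is negative. Each point of the $\theta$-axis then has a small gradient and a direction of negative curvature.

The iterates drift along the axis at speed about $v$. In one period each $y_i$ is amplified by at most $e^{C/v}$ and then damped by a larger factor. Noise of size $e^{-\ell}$ is therefore harmless as long as $v\ge C/\ell$. At this speed $f$ decreases by about $\ell^{-2}$ per step, so a bounded total decrease can last for $\ell^2$ steps.

In a bounded region $\theta$ has to be an angle, and the trajectory has to spiral. Each lap takes $1/v$ steps and lowers $f$ by $v$. If $f$ is $C^m$, two nearly critical laps whose values differ by $v$ must typically be about $v^{1/m}$ apart. After removing $\theta$, $y_1$ and $y_2$ there are $d-3$ directions left, so there is room for $v^{-(d-3)/m}$ laps. The total decrease of $f$ allows at most $1/v$ laps. With $v\approx1/\ell$, the smaller of these two counts gives $\ell^{p_*}$ steps.

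Two things have to be proved. For the upper bound, we must show that no other geometry is slower, and in particular that three dimensions are always lost. For the lower bound, we must arrange the laps so that the values along them extend to a $C^m$ function.

\section{Quantitative Sard Theorem and Escape Times}\label{sec:upper}

\subsection{Setup}

In this section $g$ is a descent method for $f$. We use one external result.

\begin{theorem}[Yomdin \cite{yomdin}; see {\cite[Chapter 1]{yomdincomte}}]\label{thm:yomdin}
There is a number $N(d,m)$ with the following property. Let $P$ be a polynomial of degree at most $m$ on $\R^d$, let $B$ be a ball of radius $R$, and let $t>0$. Then the set $\{P(x):x\in B,\ \norm{\nabla P(x)}\le t\}$ is covered by $N(d,m)$ intervals of length $tR$.
\end{theorem}

\begin{lemma}\label{lem:unstable}
Let $a$ be a strict saddle, $H=\nabla^2f(a)$ and $A=\mathrm Dg(a)$. Then $g(a)=a$, the map $A$ is the identity on $\ker H$, and $A$ has an eigenvalue of modulus greater than one.
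\end{lemma}

\begin{proof}
The second inequality of Definition~\ref{def:descent} gives $g(a)=a$. Expanding both inequalities at $a+tz$ and letting $t\to0$ gives
\[
\norm{Az-z}\le C_g\norm{Hz},\qquad (Az)^TH(Az)\le z^THz-2c_g\norm{Hz}^2.
\]
The first shows that $A$ fixes $\ker H$. Let $\mu$ be the smallest modulus of a nonzero eigenvalue of $H$, so that $\norm{Hz}^2\ge\mu|z^THz|$. If $z^THz<0$, the second gives $(A^nz)^TH(A^nz)\le(1+2c_g\mu)^nz^THz$. Hence $\norm{A^n}$ grows geometrically.
\end{proof}

\subsection{Leaving a Neighborhood}

The next lemma treats the two situations in which the unstable direction cannot change abruptly.

\begin{lemma}\label{lem:leave}
Let $\Sigma$ be either a single strict saddle, or a nonempty compact set of strict saddles whose Hessians have rank one. There are $r,C>0$ such that, for all small $\sigma$ and every $x_0$,
\[
\PP\big(\dist(x_k,\Sigma)>r\text{ for some }1\le k\le C\ell\big)\ge\tfrac14 .
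\]
\end{lemma}

\begin{proof}
\emph{A cone field.} For $a\in\Sigma$ let $A_a=\mathrm Dg(a)$, and let $P_a$ be the spectral projection of $A_a$ for the eigenvalues of modulus greater than one. There are a norm $|\cdot|$ and constants $1\le\kappa_0<\kappa_1$ such that
\[
|A_az|\ge\kappa_1|z|\ \text{ on the range of }P_a,\qquad |A_az|\le\kappa_0|z|\ \text{ on the kernel of }P_a .
\]
For a single point, take a norm adapted to $A_a$. In the rank-one case, Lemma~\ref{lem:unstable} gives $A_a=\Id+(\mu_a-1)P_a$ with $|\mu_a|>1$. Here $\mu_a$ and $P_a$ are continuous in $a$, and the Euclidean norm works.

Put $Q_a(z)=|P_az|-|z-P_az|$ and $\kappa=(\kappa_0+\kappa_1)/2>1$. Then $Q_a(A_az)\ge\kappa Q_a(z)+2c_1\norm z$ for some $c_1>0$. By uniform continuity there is $\eta>0$ such that
\begin{equation}\label{eq:cone}
Q_{a'}\big(g(x')-g(x)\big)\ge\kappa\,Q_a(x'-x)+c_1\norm{x'-x}
\end{equation}
whenever $a,a'\in\Sigma$ and the points $a',x,x'$ lie within $\eta$ of $a$. We will take $r$ much smaller than $\eta$. The constants below do not depend on $r$.

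\emph{Coupling.} Let $a_1\in\Sigma$ be nearest to $g(x_0)$, and let $e$ be a unit vector in the range of $P_{a_1}$. Define a second run $x'_k$ with the same noise, except that $\xi_0$ is replaced by $\xi_0-2\langle\xi_0,e\rangle e$. The two runs have the same law. Put $z_k=x'_k-x_k$ and $n=\lfloor C_2\ell\rfloor$. For small $\sigma$, with probability at least $1/2$,
\[
|\langle\xi_0,e\rangle|\ge\tfrac12\qquad\text{and}\qquad\norm{\sigma\xi_k}\le r\ \text{ for }k<n.
\]
It suffices to show that on this event one of the two runs leaves the $r$-neighborhood of $\Sigma$ at some time $1\le k\le n$.

Suppose not. For $k\ge2$ let $a_k\in\Sigma$ be nearest to $x_k$. Then $\norm{x_k-a_k}\le3r$ for $1\le k\le n$. The gradients along both runs have norm at most $Lr$, so
\[
\norm{a_{k+1}-a_k}\le Cr,\qquad\norm{z_{k+1}-z_k}\le2C_gLr .
\]
We claim that $\norm{z_k}\le\eta/2$ and $Q_{a_k}(z_k)\ge c\sigma\kappa^{k-1}$. This holds for $k=1$. Assume it for $k$. Inequality \eqref{eq:cone} with $a'=a=a_k$ gives
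\[
c_1\norm{z_k}\le Q_{a_k}(z_{k+1})-Q_{a_k}(z_k)\le Cr,
\]
so $\norm{z_{k+1}}\le Cr\le\eta/2$. The same inequality with $a'=a_{k+1}$ gives the growth of $Q$. This proves the claim. If $C_2$ is large, its two bounds contradict each other at $k=n$.
\end{proof}

\subsection{Leaving a Saddle Region}

\begin{theorem}\label{thm:upper}
Let $d\ge4$, $m\ge2$ and $f\in C^m$. Let $g$ be a descent method and $K$ a saddle region. There is a constant $C$ such that, for all small $\sigma$ and every $x_0$,
\[
\E\,T_K\le C\log^{p_*}(1/\sigma).
\]
\end{theorem}

\begin{proof}
We cut time into windows of length $O(\ell)$. We show that each window makes a certain kind of progress with constant probability, and that a trajectory inside $K$ can make such progress only $O(\ell^{p_*-1})$ times.

\emph{Step 1: productive windows.} Let $Z$ be the set of critical points in $K$. Let $Z_1\subset Z$ be the compact subset on which the Hessian has rank one. Lemma~\ref{lem:leave} gives a radius $r_a$ for each $a\in Z$, and a radius $r_1$ for $Z_1$. (If $Z_1$ is empty, set $r_1=1$ and $\dist(\cdot,Z_1)=\infty$.) Cover $Z$ by finitely many open balls $B(a,r_a/2)$. On the rest of $K$ we have $\norm{\nabla f}\ge v_0>0$. Let $r>0$ be smaller than $r_1/3$ and than these finitely many radii $r_a/2$. Let $n=\lceil C\ell\rceil$ exceed the corresponding time bounds.

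A window is a set $W=\{in,\dots,(i+1)n\}$. Its steps are the indices $in\le j<(i+1)n$, and its cost $D_W$ is the sum of $\norm{\nabla f(x_j)}^2$ over its steps. Call $W$ \emph{productive} if it starts outside $K$, or if $D_W\ge v_0^2$, or if
\begin{equation}\label{eq:cross}
\text{there are }k,l\in W\text{ with }\dist(x_k,Z_1)\ge2r\text{ and }\norm{x_l-x_k}\ge r.
\end{equation}
Given the past, each window is productive with probability at least $1/4$. To see this, suppose that it starts in $K$.
\begin{itemize}
\item If it starts within $2r$ of $Z_1$, then with probability at least $1/4$ it reaches distance $3r$ from $Z_1$. This gives \eqref{eq:cross}, with $l$ the starting time.
\item If it starts farther from $Z_1$ and in one of the balls $B(a,r_a/2)$, then with probability at least $1/4$ it leaves $B(a,r_a)$. This gives \eqref{eq:cross}, with $k$ the starting time.
\item In the remaining case $D_W\ge v_0^2$.
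\end{itemize}

\emph{Step 2: the decrease of $f$.} Consider the first $N$ windows, where $Nn\le\ell^3$. In Steps 2 and 3 we work on the event $\mathcal E\cap\{T_K>Nn\}$, and the constants do not depend on $N$. On this event,
\begin{equation}\label{eq:descent}
f(x_{j+1})\le f(x_j)-c_g\norm{\nabla f(x_j)}^2+C\sqrt\sigma,\qquad
\norm{x_{j+1}-x_j}\le C_g\norm{\nabla f(x_j)}+\sqrt\sigma .
\end{equation}
The accumulated error $\ell^3\sqrt\sigma$ is smaller than any power of $1/\ell$. Since $f$ is bounded on $K$, we get $\sum_WD_W\le C$. If $W$ satisfies \eqref{eq:cross}, then Cauchy--Schwarz gives $r\le C_g\sqrt{nD_W}+n\sqrt\sigma$, so $D_W\ge c/\ell$. Hence there are at most $C\ell$ productive windows.

\emph{Step 3: almost critical values.} Fix a small constant $v_1>0$, and let $c/\ell\le v\le v_1$. Let $\mathcal W_v$ be the set of windows that satisfy \eqref{eq:cross} and have $v/2<D_W\le v$. We claim that
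\begin{equation}\label{eq:count}
|\mathcal W_v|\le Cv^{-(d-3)/m}.
\end{equation}
Put $R=v^{1/m}$ and $\Lambda=8C_g/r$, and define
\[
S=\{x\in K:\ \dist(x,Z_1)\ge r,\ \norm{\nabla f(x)}\le\Lambda v\}.
\]
Since $m\ge2$, we may choose $v_1$ so that $\Lambda v\le R$ and $C_g\Lambda v+\sqrt\sigma\le R\le r/2$.

First, $S$ is covered by $CR^{2-d}$ balls of radius $R$. Indeed, at each point of $Z$ at distance at least $r$ from $Z_1$ the Hessian has rank at least two. Near such a point, two partial derivatives of $f$ belong to a $C^1$ coordinate system. Finitely many such charts, independent of $v$, cover $S$ when $v_1$ is small. In each chart, two coordinates are bounded by $R$ on $S$. Fix such a cover by balls, each of which meets $S$. Say that a window \emph{visits} a ball $B$ of the cover if $x_j\in S\cap B$ for one of its steps $j$.

Second, each $W\in\mathcal W_v$ visits at least $r/(16R)$ balls. Take $k$ from \eqref{eq:cross}. For each step $j$ of $W$, let $I_j$ be the interval between $\norm{x_j-x_k}$ and $\norm{x_{j+1}-x_k}$. These intervals cover $[0,r]$. By \eqref{eq:descent}, those with $\norm{\nabla f(x_j)}>\Lambda v$ have total length at most $C_gD_W/(\Lambda v)+n\sqrt\sigma\le r/4$. The others have length at most $R$ each, and they cover a subset of $[0,r/2]$ of measure at least $r/4$. If one of them meets $[0,r/2]$, then $\norm{x_j-x_k}\le r$, so $x_j\in S$. Those that start in a given ball lie in a common interval of length $4R$. This proves the bound.

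Third, each ball $B$ is visited by at most $C$ windows of $\mathcal W_v$. Let $P$ be the Taylor polynomial of $f$ of degree $m-1$ at the center of $B$. On $B$ we have $|f-P|\le Cv$, and on $S\cap B$ we have $\norm{\nabla P}\le Cv/R$. By Theorem~\ref{thm:yomdin}, $f(S\cap B)$ is covered by $C$ intervals of length $v$. Suppose that $s$ windows of $\mathcal W_v$ each have a step whose value lies in one such interval. Summing \eqref{eq:descent} from the first to the last of these steps gives $c_g(s-2)v/2\le2v$, so $s\le C$.

Counting visits in two ways gives $|\mathcal W_v|\,r/(16R)\le CR^{2-d}$, which is \eqref{eq:count}. Now sum \eqref{eq:count} over $v=2^{-i}v_1$. Only boundedly many windows have cost at least $\min\{v_1,v_0^2\}$, so there are at most $C\ell^{(d-3)/m}$ productive windows.

\emph{Step 4: conclusion.} By Steps 2 and 3, on $\mathcal E\cap\{T_K>Nn\}$ at most $C_0\ell^{p_*-1}$ of the first $N$ windows are productive. Take $N=\lceil9C_0\ell^{p_*-1}\rceil$. By Step 1, the number of productive windows dominates a $\mathrm{Binomial}(N,1/4)$ variable, so it exceeds $N/8$ with probability tending to one. Hence $\PP(T_K>Nn)\le1/2$ for small $\sigma$, uniformly in $x_0$. The Markov property gives $\E\,T_K\le2Nn$.
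\end{proof}

\begin{corollary}\label{cor:hit}
In the setting of Theorem~\ref{thm:upper}, let $f$ be coercive, and let $V$ be an open set containing all second-order stationary points. For every $x_0$ and $\delta>0$ there is a $C$ such that, for small $\sigma$, the iterates enter $V$ within $C\log^{p_*}(1/\sigma)$ steps with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} and Markov's inequality to $K=\{f\le f(x_0)+1\}\setminus V$. On $\mathcal E\cap\{T_K\le\ell^3\}$, inequality \eqref{eq:descent} gives $f(x_{T_K})<f(x_0)+1$. Hence $x_{T_K}\in V$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

We now construct objectives on which the exponent $p_*$ is approached. Write $q=d-3$ and $x=(u,y)\in\R^{q+1}\times\R^2$. The variable $u$ will spiral slowly, and $y$ will carry the negative curvature.

\subsection{Alternating Instability}

Fix smooth $2\pi$-periodic functions $\chi_1,\chi_2:\R\to[0,1]$ with disjoint supports, each equal to one on an interval of length $2$. Put $\lambda_i=-2+800\chi_i$. Then $\min(\lambda_1,\lambda_2)=-2$ everywhere.

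\begin{lemma}\label{lem:alternate}
Let $\lambda\in\{\lambda_1,\lambda_2\}$ and $0<\beta\le1/4$. Let $v:[\theta_0,\infty)\to(0,1]$ be non-increasing, with $v(\theta+7)\ge v(\theta)/2$. Suppose that real sequences $\theta_j,y_j$ satisfy $|y_0|\le e^{-100/v(\theta_0)}$ and, for all $j<k$,
\begin{equation}\label{eq:hyp}
\tfrac12\beta v(\theta_j)\le\theta_{j+1}-\theta_j\le2\beta v(\theta_j),\qquad
|y_{j+1}|\le e^{\beta(1-\lambda(\theta_j))}|y_j|+\beta e^{-300/v(\theta_j)}.
\end{equation}
Then $|y_k|\le e^{-1/v(\theta_k)}$.
\end{lemma}

\begin{proof}
Divide the steps into laps, ending a lap as soon as $\theta$ has advanced by $2\pi$. Let $\bar v$ be the value of $v$ at the start of a lap. We show by induction that $|y|\le e^{-100/\bar v}$ at the start of each lap.

During a lap $\theta$ advances by less than $7$, so $\bar v/2\le v\le\bar v$, and the lap has at most $28/(\beta\bar v)$ steps. Any product of the factors $e^{\beta(1-\lambda)}$ within the lap is therefore at most $e^{84/\bar v}$. The additive terms contribute at most $(28/\bar v)e^{-216/\bar v}$. So $|y|\le2e^{-16/\bar v}$ throughout the lap, which implies the stated bound.

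A complete lap crosses an interval of length one on which $\lambda=798$, and at least $1/(4\beta\bar v)$ steps start in that interval. The product of all the factors of the lap is then at most $e^{(84-200)/\bar v}$. At its end, $|y|\le(1+28/\bar v)e^{-216/\bar v}\le e^{-200/\bar v}$. Since $v$ has at most halved, the induction continues.
\end{proof}

\subsection{A Smooth Spiral Valley}

Fix a number $b>\max\{1,m/q\}$, so that $1+1/b$ is an arbitrary number in $(1,p_*)$. Put
\[
v(\theta)=\theta^{-b},\qquad E(\theta)=\int_\theta^\infty v .
\]
At angle $\theta$ the valley will have height $E(\theta)$, center $\Gamma(\theta)\in\R^q$ and width $w(\theta)$. To place the laps we use Assouad's theorem on snowflake curves \cite[Proposition 4.4]{assouad}: if $1/q<\kappa<1$, there is a map $\Psi:[0,1]\to\R^q$ with
\begin{equation}\label{eq:snow}
c|t-t'|^\kappa\le\norm{\Psi(t)-\Psi(t')}\le C|t-t'|^\kappa .
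\end{equation}
For $\kappa=1$ such a map exists trivially.

\begin{lemma}\label{lem:curve}
There are $M\in(m,m+1)$, a positive multiple $w$ of $v^{1/M}$, and a smooth curve $\Gamma:[2,\infty)\to\R^q$ tending to $0$, with the following properties. For each $j\ge1$ we have $\norm{\Gamma^{(j)}}\le C_jw$. Whenever $\theta'\ge\theta+1$,
\begin{equation}\label{eq:sep}
\norm{\Gamma(\theta)-\Gamma(\theta')}\ge8w(\theta),\qquad E(\theta)-E(\theta')\le C\norm{\Gamma(\theta)-\Gamma(\theta')}^M .
\end{equation}
\end{lemma}

\begin{proof}
If $q=1$, choose $s=M$ with $m<M<\min\{b,m+1\}$. If $q\ge2$, choose
\[
\max\{1,m/q\}<s<\min\{b,m\},\qquad m<M<\min\{m+1,qs\}.
\]
In both cases $1<s<b$, and \eqref{eq:snow} is available with $\kappa=s/M$. We may assume $\Psi(0)=0$. Let $\Gamma_0(\theta)=\Psi(\theta^{1-b/s})$. For $\theta<\theta'$, the quantity $\norm{\Gamma_0(\theta)-\Gamma_0(\theta')}^M$ is comparable to $(\int_\theta^{\theta'}v^{1/s})^s$. If $\theta'\ge\theta+1$, this integral is at least $cv(\theta)^{1/s}$. Since $v$ is decreasing,
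\[
\norm{\Gamma_0(\theta)-\Gamma_0(\theta')}^M\ge c\,v(\theta)^{1-1/s}\int_\theta^{\theta'}v^{1/s}\ge c\,\big(E(\theta)-E(\theta')\big)\ge c\,v(\theta).
\]
If instead $|\theta-\theta'|\le\eta\le1$, then $\norm{\Gamma_0(\theta)-\Gamma_0(\theta')}\le C\eta^\kappa v(\theta)^{1/M}$.

Let $\Gamma$ be the convolution of $\Gamma_0$ with a smooth probability density supported in $[-\eta,\eta]$. Then $\norm{\Gamma-\Gamma_0}\le C\eta^\kappa v^{1/M}$ and $\norm{\Gamma^{(j)}}\le C_jv^{1/M}$. For small $\eta$ the distances above shrink by a factor of at most two. It remains to take $w$ to be a small enough multiple of $v^{1/M}$.
\end{proof}

On $\R^{q+1}$ we use the cylindrical coordinates
\[
U(\theta,z)=\big((1+z_1)\cos\theta,\ (1+z_1)\sin\theta,\ z_2,\dots,z_q\big).
\]
Note that $z$ is a $1$-Lipschitz function of the point. Define the tube and the valley by
\[
\mathcal T=\{(\theta,z):\theta\ge\theta_*,\ \norm{z-\Gamma(\theta)}\le2w(\theta)\},\qquad
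\hat h(\theta,z)=E(\theta)+\frac{v(\theta)}{w(\theta)}\norm{z-\Gamma(\theta)}^2,
\]
where $\theta_*$ is large enough that $\norm z\le1/10$ on $\mathcal T$. By \eqref{eq:sep}, $U$ is injective on $\mathcal T$.

\begin{lemma}\label{lem:valley}
There is $h\in C^m(\R^{q+1})$ with $h\circ U=\hat h$ on $\mathcal T$, and $h(u)=\norm u^2$ for large $\norm u$.
\end{lemma}

\begin{proof}
We use Whitney's extension theorem \cite{whitney34} in the following form. Suppose that each point $u$ of a compact set carries a polynomial $P_u$ of degree at most $m$, and that for some $M>m$,
\begin{equation}\label{eq:whitney}
|\partial^\iota(P_u-P_{u'})(u)|\le C\norm{u-u'}^{M-|\iota|}\qquad\text{for all }u,u'\text{ and }|\iota|\le m .
\end{equation}
Then the $P_u$ are the Taylor polynomials of a $C^m$ function on the whole space.

Our compact set is $U(\mathcal T)$ together with the circle $\{z=0\}$. On $U(\mathcal T)$, let $P_u$ be the Taylor polynomial of $\hat h\circ U^{-1}$, using the local inverse of $U$. On the circle, let $P_u=0$. Wherever $\norm{z-\Gamma}\le Cw$ we have $|\hat h-E|\le Cw^M$, and the derivatives of $\hat h\circ U^{-1}$ of order $1\le j\le m+1$ are at most $Cvw^{-j}\le Cw^{M-j}$. In particular $P_u\to0$ as $\theta\to\infty$, so by continuity it suffices to check \eqref{eq:whitney} on $U(\mathcal T)$.

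Take two points $u=U(\theta,z)$ and $u'=U(\theta',z')$ with $\theta\le\theta'$. The estimates below give \eqref{eq:whitney} for the pair in both orders. If $\theta'\ge\theta+1$, then \eqref{eq:sep} gives
\[
\norm{u-u'}\ge\tfrac12\norm{\Gamma(\theta)-\Gamma(\theta')}\ge4w(\theta).
\]

Suppose first that $\norm{u-u'}\ge w(\theta)$. The derivatives of order $1\le j\le m$ at both points are then at most $C\norm{u-u'}^{M-j}$. The two values differ by at most $C\norm{u-u'}^M$. This follows from \eqref{eq:sep} if $\theta'\ge\theta+1$, and from $E(\theta)-E(\theta')\le v(\theta)$ otherwise. These bounds imply \eqref{eq:whitney}.

Suppose next that $\norm{u-u'}<w(\theta)$. Then $\theta'<\theta+1$. The segment from $u$ to $u'$ lies in a single cylindrical chart, with $\norm{z-\Gamma}\le Cw$ along it. Taylor's formula bounds the left side of \eqref{eq:whitney} by $Cw^{M-m-1}\norm{u-u'}^{m+1-|\iota|}$. This suffices because $M<m+1$.

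Finally, a cutoff changes the extension to $\norm u^2$ outside a large ball.
\end{proof}

\subsection{The Objective}

Regard $\lambda_i$ as a smooth function of $u$ by setting $\lambda_i(U(\theta,z))=-2+800\chi_i(\theta)\zeta(z)$. Here $\zeta$ takes values in $[0,1]$, equals one for $\norm z\le1/2$ and vanishes for $\norm z\ge3/4$. We still have $\min(\lambda_1,\lambda_2)=-2$ everywhere.

Let $\chi$ be smooth, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Let $\omega$ be smooth on $[0,\infty)$, with $\omega(t)=-t^2$ on $[0,1]$, $\omega'<0$ on $(0,2)$, $\omega'>0$ on $(2,\infty)$, $\omega''(2)>0$, and $\omega'(t)=1$ for large $t$. Writing $t=\norm y^2$, define
\[
F(u,y)=\norm u^2+\chi(t)\Big[h(u)-\norm u^2+\tfrac12\sum_{i=1}^2\lambda_i(u)y_i^2\Big]+(1-\chi(t))\,y_1+B\,\omega(t).
\]
This function is $C^m$ and coercive, and its Hessian is bounded. Near the set $K_0=\{\norm u\le2,\ \norm y\le1/2\}$ it equals
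\begin{equation}\label{eq:inner}
F(u,y)=h(u)+\tfrac12\sum_i\lambda_i(u)y_i^2-B\norm y^4 .
\end{equation}
So for $B>0$ we have $\lambda_{\min}(\nabla^2F)\le-2$ on $K_0$, and $K_0$ is a saddle region.

\begin{proposition}\label{prop:landscape}
For large $B$, one critical point of $F$ is a nondegenerate global minimizer, and all the others are strict saddles.
\end{proposition}

\begin{proof}
Critical points with $y=0$ are strict saddles, because $\min_i\lambda_i=-2$.

For every $u$ and unit vector $e$, the function $t\mapsto F(u,\sqrt t\,e)$ has second derivative at most $C-2B<0$ on $(0,1]$. So a critical point with $0<\norm y\le1$ has negative curvature in the direction $(0,y)$.

For $\norm y>1$ we have $F=\norm u^2+y_1+B\omega(\norm y^2)$. The critical points there satisfy $u=0$, $y_2=0$ and $2y_1\omega'(y_1^2)=-1/B$. For large $B$ there are exactly two, with $y_1$ near $\pm\sqrt2$. At each the Hessian is diagonal. Its entry for $y_2$ is $-1/y_1$, and its other entries are positive. So one point is a strict saddle and the other is a nondegenerate local minimizer, which is global by coercivity.
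\end{proof}

We fix such a $B$. The next definition isolates what we need from the algorithm.

\begin{definition}[Coordinatewise Step]
A map $g$ is a coordinatewise step of size $\beta$ for $F$ if the following hold for every $x$. First, $\norm{g(x)-x}\le4\beta\norm{\nabla F(x)}$. Second, $g(x)_i=x_i-\beta\,\partial_iF(x^{(i)})$ for each $i$, where each coordinate of $x^{(i)}$ equals the corresponding coordinate of $x$ or of $g(x)$.
\end{definition}

\begin{proposition}\label{prop:trap}
There are $\beta_0>0$ and a nonempty open set $O$ with the following property. Let $g$ be a coordinatewise step of size $0<\beta\le\beta_0$ for $F$, let $p<1+1/b$, and let $\sigma$ be small enough in terms of $\beta$ and $p$. If $x_0\in O$ and $\norm{x_{k+1}-g(x_k)}\le\sqrt\sigma$ for $k<\ell^p$, then $x_k\in K_0$ for all $k\le\ell^p$.
\end{proposition}

\begin{proof}
For a large $\Theta$, let $O$ consist of the points $(U(\theta,z),y)$ with
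\[
\Theta<\theta<\Theta+1,\qquad\norm{z-\Gamma(\theta)}<w(\theta),\qquad\norm y_\infty<e^{-100/v(\theta)}.
\]
Below, $o(1)$ denotes a quantity that is uniformly small when $\Theta$ is large and $\beta_0$ is small. We show by induction on $k\le\ell^p$ that $x_k=(u_k,y_k)$, with $u_k=U(\theta_k,z_k)$, satisfies
\[
\norm{z_k-\Gamma(\theta_k)}\le w(\theta_k),\qquad\norm{y_k}_\infty\le e^{-1/v(\theta_k)},
\]
and that \eqref{eq:hyp} holds for both coordinates of $y$ and all $j<k$. These bounds imply $x_k\in K_0$. In the inductive step $v$, $w$ and $\Gamma$ are evaluated at $\theta_k$.

\emph{The noise.} By \eqref{eq:hyp}, $\theta_j^{b+1}$ increases by at most $C$ per step. So $1/v\le C(1+k)^{b/(b+1)}$, which is of smaller order than $\ell$. For small $\sigma$ we therefore have $\sqrt\sigma\le\beta e^{-300/v}$.

\emph{The variable $u$.} At $(\theta_k,z_k)$,
\[
\partial_\theta\hat h=-v+O(vw),\qquad\nabla_z\hat h=\frac{2v}{w}(z_k-\Gamma).
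\]
By \eqref{eq:inner}, $\norm{\nabla F(x_k)}=O(v)$, so the points $x^{(i)}$ lie within $O(\beta v)$ of $x_k$. Hence $u_{k+1}=u_k-\beta\nabla h(u_k)+o(\beta v)$. The differential of $U$ is orthogonal up to $o(1)$, so
\[
\theta_{k+1}-\theta_k=\beta v(1+o(1)),\qquad z_{k+1}-\Gamma=\Big(1-\frac{2\beta v}{w}\Big)(z_k-\Gamma)+o(\beta v).
\]
In one step, $\Gamma$ and $w$ change by $o(\beta v)$. Since $2\beta v/w\le1$,
\[
\norm{z_{k+1}-\Gamma(\theta_{k+1})}\le w-2\beta v+o(\beta v)\le w(\theta_{k+1}).
\]

\emph{The variable $y$.} By \eqref{eq:inner}, $\partial_{y_i}F=(\lambda_i(u)-4B\norm y^2)y_i$. So $g$ multiplies $y_i$ by $1-\beta\tilde\lambda$ or by $(1+\beta\tilde\lambda)^{-1}$, where $\tilde\lambda=\lambda_i(\theta_k)+o(1)$. Both factors lie between $0$ and $e^{\beta(1-\lambda_i(\theta_k))}$. Thus \eqref{eq:hyp} holds for $j=k$, and Lemma~\ref{lem:alternate} gives the bound on $y_{k+1}$.
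\end{proof}

\section{Application to Optimization}\label{sec:algs}

\subsection{Gradient Descent, Proximal Point and Coordinate Descent}

Fix a step-size $\alpha<1/L$. Gradient descent is the map $g(x)=x-\alpha\nabla f(x)$. Proximal point is $g(x)=\arg\min_zf(z)+\frac1{2\alpha}\norm{z-x}^2$, which satisfies $g(x)=x-\alpha\nabla f(g(x))$. Block coordinate descent partitions the coordinates into blocks and takes a gradient step of size $\alpha$ in each block in turn. Coordinate descent is the case where each block has one element. For these two methods, $g$ denotes a full sweep.

\begin{proposition}\label{prop:methods}
Each of these four maps is a descent method. If $\alpha\le1/(2L)$, each is a coordinatewise step of size $\alpha$.
\end{proposition}

\begin{proof}
The maps are $C^1$; for proximal point this follows from the implicit function theorem. By definition they have the form $g(x)_i=x_i-\alpha\,\partial_if(x^{(i)})$ required of a coordinatewise step.

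Let $s=\norm{g(x)-x}$. All four satisfy $f(g(x))\le f(x)-s^2/(2\alpha)$. For proximal point this is immediate. For the others it follows from Assumption~\ref{ass:lip} applied to each block, since the block steps are orthogonal. Also $f(g(x))\ge f(x)-s\norm{\nabla f(x)}-Ls^2/2$. Together these give $s\le2\alpha\norm{\nabla f(x)}/(1-\alpha L)$. Finally, $\norm{x^{(i)}-x}\le s$ gives $\alpha\norm{\nabla f(x)}\le(1+\alpha L\sqrt d)\,s$.
\end{proof}

Theorem~\ref{thm:upper} therefore applies to all four methods. Its exponent cannot be lowered for any of them.

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $m\ge2$, $1<p<p_*$ and $L,\delta>0$, and fix any distribution for $x_0$. There are a coercive $f\in C^m(\R^d)$ satisfying Assumption~\ref{ass:lip} and a saddle region $K$ such that:
\begin{enumerate}
\item one critical point of $f$ is a nondegenerate global minimizer, and all the others are strict saddles;
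\item for each of the four methods and each step-size $\alpha<1/L$,
\[
\liminf_{\sigma\to0}\ \PP\big(T_K>\log^p(1/\sigma)\big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $b$ with $p<1+1/b<p_*$, and take $F$, $O$ and $\beta_0$ from Section~\ref{sec:hard}. Fix $\bar x\in O$. Choose $R\ge1$ so large that $\bar x+x_0/R\in O$ with probability at least $1-\delta$. Put
\[
f(x)=\eta R^2F(\bar x+x/R),\qquad K=R\,(K_0-\bar x),
\]
where $\eta\le\beta_0L$ and $\eta\sup\norm{\nabla^2F}\le L/2$. The first claim is Proposition~\ref{prop:landscape}. In the variable $\bar x+x/R$, each method becomes the same method for $F$, with step-size $\beta=\eta\alpha$ and noise $\sigma\xi_k/R$. By Proposition~\ref{prop:methods} it is a coordinatewise step. Now apply Proposition~\ref{prop:trap} on the event \eqref{eq:small}.
\end{proof}

\begin{remark}
For $C^3$ objectives, the worst-case exponent is $4/3$ in $\R^4$, $5/3$ in $\R^5$, and $2$ in $\R^d$ for every $d\ge6$. For each $C^\infty$ objective, Theorem~\ref{thm:upper} gives the bound $\log^{1+o(1)}(1/\sigma)$.
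\end{remark}

\subsection{Mirror Descent}

Let $\Phi\in C^2(\R^d)$ satisfy $\mu\Id\preceq\nabla^2\Phi\preceq\mu'\Id$ with $\mu>0$. Mirror descent is the map defined by $\nabla\Phi(g(x))=\nabla\Phi(x)-\alpha\nabla f(x)$.

\begin{proposition}
If $\alpha<\mu/L$, mirror descent is a descent method. Hence Theorem~\ref{thm:upper} and Corollary~\ref{cor:hit} apply to it.
\end{proposition}

\begin{proof}
The map $\nabla\Phi$ is a $C^1$ diffeomorphism, so $g$ is $C^1$. The length $s=\norm{g(x)-x}$ lies between $\alpha\norm{\nabla f(x)}/\mu'$ and $\alpha\norm{\nabla f(x)}/\mu$. Strong convexity gives $\langle\nabla f(x),g(x)-x\rangle\le-\mu s^2/\alpha$. Hence $f(g(x))\le f(x)-\mu s^2/(2\alpha)$.
\end{proof}

\subsection{Gradient Descent in High Dimension}\label{sec:highdim}

The constant in Theorem~\ref{thm:upper} depends on $f$. We now prove uniform bounds over the class studied in \cite{jin17,jin21}.

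\begin{assumption}[Lipschitz Hessian]\label{ass:hess}
In addition to Assumption~\ref{ass:lip}, $\nabla^2f$ is $\rho$-Lipschitz in operator norm, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

Fix $\epsilon>0$ with $\gamma=\sqrt{\rho\epsilon}\le L$. A point $x$ is $\epsilon$-second-order stationary if $\norm{\nabla f(x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$. Let $T_\epsilon$ be the first time at which perturbed gradient descent \eqref{eq:chain}, with $\alpha=1/(2L)$, is at such a point. In this subsection $\ell$ is defined by $\sigma=(\gamma/\rho)e^{-\ell}$.

\begin{theorem}\label{thm:pgd}
Under Assumption~\ref{ass:hess}, if $\ell\ge2\log(140\sqrt d\,L/\gamma)$, then
\[
\E\,T_\epsilon\le3675\,\frac{L\Delta}{\epsilon^2}\,\ell^2 .
\]
\end{theorem}

Since $\ell e^{-\ell}\le e^{-\ell/2}$, the hypothesis on $\ell$ gives
\begin{equation}\label{eq:noise}
L\sigma\sqrt d\le\nu/4,\qquad\text{where }\nu=\epsilon/(35\ell).
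\end{equation}
The analyses in \cite{jin17,jin21} compare the Hessians along the trajectory with the Hessian at its starting point, which loses logarithmic factors. We instead follow the growth rate of the difference between two runs. This rate can decrease only by the total variation of the Hessian.

\begin{lemma}\label{lem:length}
In the setting of Theorem~\ref{thm:pgd}, let $n=\lfloor7L\ell/\gamma\rfloor$. If $\lambda_{\min}(\nabla^2f(x_0))<-\gamma$, then $\sum_{k<n}\E\norm{\nabla f(x_k)}^2\ge n\nu^2$.
\end{lemma}

\begin{proof}
Let $e$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(x_0)$. Define a second run $x'_k$ by reflecting $\xi_0$ along $e$, as in Lemma~\ref{lem:leave}. Put $z_k=x'_k-x_k$ and
\[
B_k=\Id-\alpha\int_0^1\nabla^2f(x_k+tz_k)\,dt .
\]
These matrices are symmetric and invertible, and $z_{k+1}=B_kz_k$ for $k\ge1$. Moreover,
\begin{equation}\label{eq:var}
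\norm{B_{k+1}-B_k}\le\frac{\alpha\rho}2\big(\norm{x_{k+1}-x_k}+\norm{x'_{k+1}-x'_k}\big).
\end{equation}
With probability at least $0.6$ we have $|\langle\xi_0,e\rangle|\ge1/2$, and then $\norm{z_1}\ge\sigma$. We work on this event.

Let $\mu_k=\norm{z_{k+1}}/\norm{z_k}$. By symmetry of $B_k$,
\[
\norm{B_kz_{k+1}}\,\norm{z_k}\ge\langle B_kz_{k+1},z_k\rangle=\norm{z_{k+1}}^2 .
\]
It follows that $\mu_{k+1}\ge\mu_k-\norm{B_{k+1}-B_k}$. Since $z_1$ is parallel to $e$, we also have $\mu_1\ge1+\alpha\gamma-\norm{B_1-B_0}$.

Suppose that both paths have length at most $\gamma/(2\rho)$ during the first $n$ steps. Then $\norm{z_n}\le\gamma/\rho$. On the other hand, \eqref{eq:var} gives $\mu_k\ge1+\gamma/(4L)\ge e^{\gamma/(5L)}$ for $1\le k<n$. Since $n-1>5L\ell/\gamma$, we get $\norm{z_n}>\sigma e^\ell=\gamma/\rho$, a contradiction.

The two runs have the same law. So the path of $x_k$ is longer than $\gamma/(2\rho)$ with probability at least $0.3$, and therefore
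\[
\alpha\sum_{k<n}\E\norm{\nabla f(x_k)}+n\sigma\sqrt d\ \ge\ 0.15\,\gamma/\rho .
\]
By \eqref{eq:noise}, $n\sigma\sqrt d\le0.05\,\gamma/\rho$. Hence $\sum_{k<n}\E\norm{\nabla f(x_k)}\ge0.2\,L\gamma/\rho\ge n\nu$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
By Assumption~\ref{ass:lip} and \eqref{eq:noise},
\[
\E[f(x_{k+1})\mid x_k]\le f(x_k)-\frac3{8L}\norm{\nabla f(x_k)}^2+\frac{\nu^2}{32L}.
\]
Divide time into blocks as follows. If the current point is $\epsilon$-second-order stationary, stop. If its gradient has norm greater than $\epsilon$, take a block of one step. Otherwise take a block of $n$ steps. Given its starting point, each block lowers $f$ in expectation by at least $\nu^2/(3L)$ times its length. For short blocks this holds because $\epsilon\ge\nu$, and for long blocks it follows from Lemma~\ref{lem:length}. Summing over the blocks gives $\E\,T_\epsilon\le3L\Delta/\nu^2$.
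\end{proof}

No choice of the noise level removes the factor $\log^2d$.

\begin{theorem}\label{thm:pgdlower}
There are absolute constants $c,C>0$ with the following property. Suppose that $L\ge C\gamma$, $\Delta\ge C\gamma^3/\rho^2$ and $d\ge L\Delta/\epsilon^2$. Then there is an $f:\R^d\to\R$ satisfying Assumption~\ref{ass:hess} with $x_0=0$ such that, for every $\sigma\ge0$,
\[
\PP\Big(T_\epsilon\ge c\,\frac{L\Delta}{\epsilon^2}\log^2d\Big)\ge0.9 .
\]
\end{theorem}

\begin{proof}
The hypotheses give $d\ge C^2$, so we may assume that $d$ is large. Put $v=1200/\log d$. For a number $\Theta>0$ chosen below, let $h$ be smooth with $h(0)=0$, $h'=-v$ on $(-\infty,\Theta]$ and $h'=0$ on $[\Theta+1,\infty)$, where $h'/v$ follows a fixed monotone profile in between. Define
\[
F(\theta,y_1,y_2)=h(\theta)+\sum_{i=1}^2\lambda_i(\theta)(1-\cos y_i).
\]
The second and third derivatives of $F$ are bounded in operator norm by an absolute constant $B$, and $F(0)-\inf F\le v\Theta+9$. With $s=B\gamma/\rho$, let
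\[
f(x,w)=\gamma s^2F(x/s)+\tfrac L2\norm w^2,\qquad(x,w)\in\R^3\times\R^{d-3},
\]
and choose $\Theta$ so that $v\Theta=\Delta/(2\gamma s^2)$. If $C$ is large, $f$ satisfies Assumption~\ref{ass:hess}. The variable $x/s$ performs gradient descent on $F$, with step-size $\beta=\gamma/(2L)$ and noise level $\sigma/s$. Put
\[
N=\frac{\Theta}{2\beta v}=\frac{L\Delta}{2B^2\epsilon^2v^2}\le d\log^2d .
\]
We show that $T_\epsilon>N$ with probability at least $0.9$.

\emph{Large noise.} Suppose that $\sigma>2\epsilon/(L\sqrt d)$. For $k\ge1$, $w_k$ is a centered isotropic Gaussian vector with variance at least $\sigma^2$ in each coordinate. So
\[
\PP(L\norm{w_k}\le\epsilon)\le\PP(\chi^2_{d-3}\le d/4)\le e^{-cd}.
\]
The initial point has a Hessian eigenvalue $-2\gamma$. A union bound over $1\le k\le N$ finishes this case.

\emph{Small noise.} Suppose that $\sigma\le2\epsilon/(L\sqrt d)$. Then $\sigma/s\le4\beta/(B\sqrt d)\le\beta/\sqrt d$. With probability at least $0.9$, the first three coordinates of $\xi_k$ have norm at most $d^{1/4}$ for all $k\le N$. On this event, each perturbation of $x/s$ has norm at most $\beta d^{-1/4}=\beta e^{-300/v}$.

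Apart from the noise, one step adds $\beta(v-\sum_i\lambda_i'(\theta)(1-\cos y_i))$ to $\theta$ and $-\beta\lambda_i(\theta)\sin y_i$ to $y_i$, provided that $\theta\le\Theta$. Since $v$ and $\beta$ are small, this step satisfies \eqref{eq:hyp}, with the constant function $v$, whenever $\norm y_\infty\le e^{-1/v}$. By Lemma~\ref{lem:alternate} and induction, $\theta_k\le2\beta vk\le\Theta$ and $\norm{y_k}_\infty\le e^{-1/v}$ for all $k\le N$. At each of these iterates one diagonal entry of $\nabla^2f$ equals $-2\gamma\cos y_i<-\gamma$. So none of them is $\epsilon$-second-order stationary.
\end{proof}

In the range of Theorem~\ref{thm:pgdlower} we have $L/\gamma\le d$, so Theorem~\ref{thm:pgd} allows $\ell=O(\log d)$. Combining the two theorems gives the following.

\begin{corollary}[Perturbed Gradient Descent]
In the range of Theorem~\ref{thm:pgdlower}, and with the best choice of $\sigma$, the worst-case value of $\E\,T_\epsilon$ is $\Theta(L\Delta\,\epsilon^{-2}\log^2d)$.
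\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Small Gaussian perturbations make every smooth descent method leave a saddle region in time polylogarithmic in $1/\sigma$, and the worst-case exponent is $1+\min\{1,(d-3)/m\}$. The slow instances move the iterates from one unstable direction to another before the noise has been amplified. The decrease of the objective and Sard's theorem each limit how often this can happen, and the stronger of the two limits gives the exponent. Several questions remain open.

\textbf{The endpoint.} In fixed dimension our lower bound holds for every $p<p_*$. We do not know whether a single $C^m$ objective can attain the order $\log^{p_*}(1/\sigma)$.

\textbf{Other methods in high dimension.} Lemma~\ref{lem:length} uses the symmetry of the differential of the gradient step. Coordinate descent lacks this symmetry, and we have no bound for it that is uniform over Assumption~\ref{ass:hess}.

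\textbf{Momentum.} Methods with momentum do not decrease the objective at every step, so they fall outside Definition~\ref{def:descent}. It would be interesting to know whether they obey the same law.

\end{document}
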